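\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rch}{\mathcal{R}}
\newcommand{\HB}{\mathcal{H}_B}

\title{\LARGE\bf Safe Online Learning when the Safety Certificate Is Also Unknown:\\ Guarantees and Sharp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system with no prior model and no backup controller can be kept safe by learning quickly, provided that a control barrier function is known. Finding such a function, however, normally takes the very model that is missing. This paper determines what remains possible when a barrier function merely exists. We consider analytic control affine dynamics, which include the squared-exponential reproducing kernel Hilbert space, and state measurements with $b$ bits of precision at frequency $\nu$. We give one algorithm that keeps every such system safe for all time once $\nu$ and $b$ exceed finite, system-dependent thresholds. It needs no controllability, excitation or relative degree condition. We then show that no thresholds work for the whole class. The time for which safety can be guaranteed uniformly is $\Theta(\log\min\{\nu,b\})$, and it is $\Theta(\log\log\nu)$ under Gaussian measurement noise. These limits apply even if the controller knows that the system is one of two given models.
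\end{abstract}

\section{INTRODUCTION}

Robots and vehicles increasingly have to respect state constraints before their dynamics have been identified. When a model is available, control barrier functions (CBFs) \cite{ames} turn such constraints into a condition on the input. When it is not, learning-based controllers combine a safety filter with a bound on the model error, and they usually start from a region in which a safe controller is already known \cite{koller,prajapat}.

Capone, Cosner, Ames and Hirche \cite{capone23,capone25} showed that neither a prior model nor a backup controller is needed if data are sampled fast enough. Their controller must still be given a valid CBF of the unknown system. This is a lot of information: a CBF identifies states from which a violation can be avoided forever, and it is normally computed from the model. Other methods that start without a model take a candidate barrier as given \cite{mesbah}, look only a short time ahead \cite{ornik,djeumou}, or rely on structure such as a known relative degree \cite{lanza}. Methods that construct safe sets from data \cite{choi,oh} assume that the data have already been collected. We know of no general safety guarantee for the case in which the model, the backup controller and the certificate are all missing.

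We treat this case for analytic dynamics, a class that contains the squared-exponential model of \cite{capone23}. The controller knows the constraint set, and it knows that some CBF with margin $\epsilon$ exists. It measures only the state, with $b$ bits of precision at frequency $\nu$. We prove three things.
\begin{enumerate}
\item \emph{The certificate need not be known.} One algorithm keeps each system safe forever if $\nu$ and $b$ are large enough for that system. For accessible systems, $\nu=\tilde O(1/\epsilon)$ and $b=O(\log^2(1/\epsilon))$ suffice.
\item \emph{A uniform guarantee holds on every finite horizon.} All systems in the class stay safe up to time $T\ge1$ with
\[
\nu=e^{O(T)}\,\tilde O(1/\epsilon),\qquad b=e^{O(T)}\log^2(1/\epsilon).
\]
\item \emph{Both requirements are necessary.} In the squared-exponential class, every controller needs
\[
\nu\ge e^{\Omega(T)}/\epsilon\quad\text{and}\quad b\ge e^{\Omega(T)}\log^2(1/\epsilon).
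\]
In particular, no finite frequency gives a uniform guarantee for all time, even with exact samples.
\end{enumerate}

The positive results rest on an inequality which shows that a model that is accurate on all very short maneuvers is also accurate on all long ones. Its qualitative form is classical and underlies the universal inputs of Sussmann \cite{sussmann} and of Sontag and Wang \cite{sontagwang}, which assume exact continuous observations. The exponential loss of digits in analytic continuation is known for functions of one variable \cite{trefethen}. Our exploration rule uses the principle, found in \cite{mania,prajapat}, that a plan to reach an uncertain state is informative even if the planning model is wrong. The count of exploration rounds is an eluder-type argument \cite{russo}. The lower bound uses a classical Fatou--Bieberbach map \cite{rosay} to place a hard analytic example inside the much smaller squared-exponential class.

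Section~\ref{sec:setting} states the problem and proves the continuation inequality\footnote{\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm on $\R^n$ or $\Cx^n$, and $\tilde O$ hides powers of $\log(1/\epsilon)$. The positive constants $C,c$ may change from line to line. They depend only on the known quantities $\Sa,\U,M,\rho$, and in Section~\ref{sec:lower} only on $B$.}. Section~\ref{sec:upper} presents the algorithm and its guarantees, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:discussion} discusses the assumptions, and Section~\ref{sec:conclusion} concludes.

\section{Background and Problem Setting}
\label{sec:setting}

We study the system
\begin{equation}
\dot x=F(x,u)\triangleq f(x)+g(x)u,\qquad x(0)=x_0,\label{eq:sys}
\end{equation}
where $f$ and $g$ are unknown. Input signals are piecewise constant and take values in a known compact set $\U\subset\R^m$. The constraint set $\Sa\subset\R^n$ is known, compact and connected. It need not be controlled invariant. A run is \emph{safe} on a time interval if $x(t)\in\Sa$ throughout that interval. There is only one run, with no resets and no prior data.

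\begin{assumption}[Sensor]\label{as:sensor}
At the times $0,1/\nu,2/\nu,\dots$, the controller receives a sample $y$ with $\|y-x\|\le2^{-b}$ and selects the input signal up to the next sample. The errors are otherwise arbitrary, and $b=\infty$ means exact samples.
\end{assumption}

We write $\Rch_T(x)$ for the set of endpoints of trajectories of $F$ that start at $x$, last at most $T$ and stay in $\Sa$. We set $\Rch_\infty(x)\triangleq\bigcup_T\Rch_T(x)$.

\subsection{Unknown Safety Certificates}

\begin{definition}[Certificate]
A continuously differentiable, $1$-Lipschitz function $h:\R^n\to\R$ is an \emph{$\epsilon$-certificate} for the dynamics $G$ if $\{h\ge0\}\subset\Sa$ and
\[
\max_{u\in\U}\nabla h(x)^\top G(x,u)\ge\epsilon\quad\text{whenever }0\le h(x)\le\epsilon .
\]
\end{definition}

\begin{assumption}[Existence of a certificate]\label{as:cert}
For a known $\epsilon\in(0,1/2]$, the dynamics $F$ have an $\epsilon$-certificate $h$ with $h(x_0)\ge\epsilon$. The function $h$ is unknown.
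\end{assumption}

This is a normalized form of the robust feasibility condition $\max_u\dot h\ge-\alpha(h)+\epsilon'$ of \cite{capone23}, where $\alpha$ is an extended class $\mathcal K_\infty$ function. If an $L_h$-Lipschitz CBF $h$ with $\{h\ge0\}\subset\Sa$ satisfies that condition, then $h/L_h$ satisfies Assumption~\ref{as:cert} whenever
\[
L_h\epsilon\le\min\{\epsilon'/2,\ \alpha^{-1}(\epsilon'/2),\ h(x_0)\}.
\]
Conversely, if $\|F\|\le M$, then an $\epsilon$-certificate satisfies that condition on $\{h\ge0\}$ with $\epsilon'=\epsilon$ and $\alpha(s)=(1+M/\epsilon)s$. Note that Assumption~\ref{as:cert} places the ball of radius $\epsilon$ about $x_0$ inside $\Sa$.

\subsection{Analytic Models and Reproducing Kernel Hilbert Spaces}

Let $\Sa_r\triangleq\{z\in\Cx^n:\operatorname{dist}(z,\Sa)<r\}$. Fix known constants $M\ge1\ge\rho>0$. Let $\A$ be the set of real control affine dynamics $G$ that extend holomorphically in $x$ to $\Sa_{3\rho}$ and satisfy $\|G\|\le M$ on $\Sa_{3\rho}\times\U$. This set is convex and symmetric.

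\begin{assumption}[Model class]\label{as:model}
$F\in\A$.
\end{assumption}

By Cauchy's estimate, every $G\in\A$ is Lipschitz in $x$ on $\Sa_\rho$ with constant $L\triangleq2M/\rho$. Suppose that $x$ and $\bar x$ are trajectories in $\Sa$ of $F$ and $G$ with the same input, and that $\|F-G\|\le d$ along \emph{one} of them. Gr\"onwall's inequality then gives
\begin{equation}
\|x(t)-\bar x(t)\|\le e^{Lt}\big(\|x(0)-\bar x(0)\|+td\big).\label{eq:gronwall}
\end{equation}

The reproducing kernel Hilbert space (RKHS) of the squared-exponential kernel has the following description. Other lengthscales reduce to this one by rescaling the state.

\begin{lemma}[\cite{steinwart}]\label{lem:rkhs}
The RKHS of the kernel $\exp(-\|x-x'\|^2/2)$ on $\R^n$ consists of the functions $\phi(x)=e^{-\|x\|^2/2}E(x)$, where $E$ is entire, real on $\R^n$, and
\[
\|\phi\|_{\mathcal H}^2=\pi^{-n}\int_{\Cx^n}|E(z)|^2e^{-\|z\|^2}\,dz<\infty .
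\]
The entire extension of $\phi$ satisfies $|\phi(z)|\le\|\phi\|_{\mathcal H}\,e^{\|\operatorname{Im}z\|^2}$.
\end{lemma}

Let $\HB$ be the class of systems for which all entries of $f$ and $g$ have RKHS norm at most $B$. By Lemma~\ref{lem:rkhs}, $\HB\subset\A$ for a suitable $M$. Polynomial and trigonometric models are covered by Assumption~\ref{as:model} as well.

We need three facts about $\A$. The first is a classical entropy bound.

\begin{lemma}[\cite{kolmogorov}]\label{lem:entropy}
Let $0<s\le1/2$. A subset of $\A$ that is $s$-separated in the supremum norm on $\Sa\times\U$ has at most $\exp(C\log^{n+1}(1/s))$ elements.
\end{lemma}
\begin{proof}
Cover $\Sa$ by finitely many cubes of half-width $\rho/\sqrt n$ centered in $\Sa$, and let $u$ range over a maximal affinely independent subset of $\U$. On each cube, the Taylor series of $G(\cdot,u)$ converges geometrically. Hence $G$ is determined to within $s/3$ by $O(\log^n(1/s))$ coefficients, each rounded to $O(\log(1/s))$ bits.
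\end{proof}

The second fact removes the need for derivative measurements.

\begin{lemma}\label{lem:interp}
Let $N\ge4$ and $2^{-N}\le\Delta\le\rho/(128MN)$. Apply a constant input $v$ from a time $t_0$ with $x(t_0)\in\Sa$. Let $t_j=t_1+(j-1)\Delta$, where $0<t_1-t_0\le\Delta$. If a polynomial $p$ of degree less than $N$ satisfies $\|p(t_j)-x(t_j)\|\le2^{-6N}$ for $j=1,\dots,N$, then
\[
\|p(t_0)-x(t_0)\|\le2^{-3N},\quad\|\dot p(t_0)-F(x(t_0),v)\|\le2^{-3N}.
\]
\end{lemma}
\begin{proof}
Take $t_0=0$. The solution is holomorphic for $|t|<\rho/M$, and $\|x(t)-x(0)\|\le\rho$ there. Its Taylor polynomial $P$ of degree $N-1$ therefore has error at most $\sum_{j\ge N}2^{-7j}\le2^{-6N}$ on $[0,N\Delta]$. So $\|p-P\|\le2^{1-6N}$ at the nodes.

For complex $|t|\le\Delta$ we have $|t-t_i|\le(i+1)\Delta$. The $j$th Lagrange polynomial is thus bounded on this disc by
\[
\frac{(N+1)!}{(j+1)(j-1)!(N-j)!}\le N^2\binom{N-1}{j-1}.
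\]
Summing over $j$ gives $\|p-P\|\le N^22^{-5N}$ on the disc. Cauchy's estimate gives $\|\dot p(0)-\dot P(0)\|\le N^22^{-4N}\le2^{-3N}$.
\end{proof}

The third fact is the main tool of the paper. It says that a long maneuver can be rehearsed by short ones. Reachable sets may be arbitrarily thin, and the estimate does not depend on their shape.

\begin{lemma}[Rehearsal inequality]\label{lem:rehearsal}
Let $F\in\A$, $\kappa\triangleq8M/\rho$, $0<\tau\le1/2$ and $0<\eta\le1$. Suppose that the closed ball of radius $M\tau$ about $x_1$ lies in $\Sa$. Let $\phi:\Sa_\rho\to\Cx^n$ be holomorphic, with $\|\phi\|\le1$ on $\Sa_\rho$ and $\|\phi\|\le\eta$ on $\Rch_\tau(x_1)$. Then, for every $T\ge0$,
\[
\|\phi\|\le\eta^{\vartheta}\ \text{ on }\Rch_T(x_1),\qquad\vartheta\triangleq\frac{e^{-\kappa T}}{2\log(11/\tau)} .
\]
\end{lemma}
\begin{proof}
Let $x(\cdot)$ be a trajectory in $\Sa$ from $x_1$ with input $u(\cdot)$. Since $\vartheta$ decreases with $T$, we may assume that its duration is exactly $T$. For $\lambda\in\Cx$ with $\operatorname{Re}\lambda>-1/2$, let $z_\lambda$ solve
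\[
\dot z=w_\lambda(t)F(z,u(t)),\qquad w_\lambda(t)\triangleq\frac{\lambda\,(1+e^{\kappa(t-T)})}{\lambda+e^{\kappa t}},
\]
with $z(0)=x_1$. If $\lambda=e^{\kappa T}$, then $w_\lambda\equiv1$ and $z_\lambda=x$. If $\lambda\in[0,\tau]$, then $0\le w_\lambda\le2\tau e^{-\kappa t}$. In that case $z_\lambda$ is a reparametrized trajectory of duration $\int_0^Tw_\lambda\le\tau$, so $z_\lambda(T)\in\Rch_\tau(x_1)$.

We first show that $z_\lambda$ stays in $\Sa_\rho$ for every $\lambda$ in the half-plane. There we have $|\lambda+e^{\kappa t}|\ge\max\{|\lambda|,e^{\kappa t}/2\}$. Let $t_*$ be the point of $[0,T]$ nearest to $\kappa^{-1}\log|\lambda|$, with $t_*=0$ if $\lambda=0$. Then
\begin{align*}
|1-w_\lambda(t)|&\le \frac{e^{\kappa t}}{|\lambda|}+e^{\kappa(t-T)}\le2e^{\kappa(t-t_*)},&&t<t_*,\\
|w_\lambda(t)|&\le4|\lambda|e^{-\kappa t}\le4e^{-\kappa(t-t_*)},&&t>t_* .
\end{align*}
As long as $z_\lambda\in\Sa_\rho$, the first bound gives, for $t<t_*$,
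\[
\|\dot z_\lambda-\dot x\|\le L\|z_\lambda-x\|+2Me^{\kappa(t-t_*)} .
\]
Hence $\|z_\lambda-x\|\le2M/(\kappa-L)=\rho/3$ on $[0,t_*]$. By the second bound, $z_\lambda$ travels at most $4M/\kappa=\rho/2$ after $t_*$. So $z_\lambda$ exists on $[0,T]$ and stays within $5\rho/6$ of $\Sa$.

It follows that $\Phi(\lambda)\triangleq\phi(z_\lambda(T))$ is holomorphic and bounded by $1$ on the half-plane, and bounded by $\eta$ on $[0,\tau]$. Consider the potential
\[
V(\lambda)\triangleq\frac1\tau\int_0^\tau\log\left|\frac{\lambda+1+s}{\lambda-s}\right|ds .
\]
It is continuous on the closed half-plane and harmonic off $[0,\tau]$. It vanishes on $\operatorname{Re}\lambda=-1/2$ and at infinity. On $[0,\tau]$,
\[
V\le\log2+1+\log(2/\tau)\le\log(11/\tau).
\]
The maximum principle for the subharmonic function $\log\|\Phi\|$ on the slit half-plane yields
\[
\log\|\Phi(\lambda)\|\le\frac{V(\lambda)}{\log(11/\tau)}\log\eta .
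\]
Finally, $V(e^{\kappa T})\ge\log(1+e^{-\kappa T})\ge e^{-\kappa T}/2$.
\end{proof}

\section{Learning a Certificate by Rehearsal}
\label{sec:upper}

Our algorithm explores for a short time, selects a model and a certificate that are consistent with the data, and then acts as a safety filter. We analyze the filter first and the exploration second.

The algorithm has one integer parameter $N$. Throughout this section we require
\begin{equation}
N\ge C_0\log(1/\epsilon),\qquad\nu\ge N^{n+3}/\epsilon,\qquad b\ge6N,\label{eq:resources}
\end{equation}
where $C_0$ is a sufficiently large constant. We set
\[
\eta\triangleq2^{-N},\qquad\tau\triangleq\epsilon N^{-(n+2)} .
\]
By discarding samples, we arrange that the sampling period $\Delta$ lies in $[\tau/(2N),\tau/N]$. For large $C_0$, the conditions of Lemma~\ref{lem:interp} on $N$ and $\Delta$ hold, and
\begin{equation}
M\Delta\le\epsilon/8,\qquad e^{L\Delta}\le2,\qquad2^{-b}\le\epsilon\Delta/12 .\label{eq:small}
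\end{equation}

Suppose that $\hat F\in\A$ has an $\epsilon$-certificate $\hat h$. Let $\Pi(y)$ be the set of input signals on $[0,\Delta]$ for which the trajectory $\bar x$ of $\hat F$ from $y$ satisfies
\[
\hat h(\bar x(\Delta))\ge\epsilon(1+\Delta)/2 .
\]
The filter may apply any element of $\Pi(y)$. In particular, it can pass on a nominal input whenever that input belongs to $\Pi(y)$.

\begin{lemma}\label{lem:filter}
Let the current sample satisfy $\hat h(y)\ge\epsilon/2$. Then $\Pi(y)$ is non-empty, and the true state stays in $\Sa$ until the next sample $y^+$. If an input from $\Pi(y)$ is applied and $\|F-\hat F\|\le\epsilon/8$ along the true trajectory, then $\hat h(y^+)\ge\epsilon/2$.
\end{lemma}
\begin{proof}
The ball of radius $\epsilon/2$ about $y$ lies in $\Sa$. By \eqref{eq:small}, the true state stays within $\epsilon/4$ of $y$ during the period, and $\bar x$ stays within $\epsilon/8$ of $y$.

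If $\hat h(y)\ge3\epsilon/4$, then every input belongs to $\Pi(y)$, because $\Delta\le1/4$. Otherwise $\bar x$ remains in $\{0\le\hat h\le\epsilon\}$. Subdivide $[0,\Delta]$, and on each piece hold an input that maximizes $\nabla\hat h^\top\hat F$ at the initial point of that piece. For a fine subdivision, uniform continuity gives $\frac{d}{dt}\hat h(\bar x)\ge\epsilon/2$. This input belongs to $\Pi(y)$.

For the last claim, \eqref{eq:gronwall} and \eqref{eq:small} give
\[
\|y^+-\bar x(\Delta)\|\le2^{-b}+2(2^{-b}+\epsilon\Delta/8)\le\epsilon\Delta/2,
\]
and $\hat h$ is $1$-Lipschitz.
\end{proof}

It remains to learn a model that is accurate wherever the system can go. We keep a set $\F\subset\A$ of consistent models and measure its uncertainty by
\[
\sigma(x,u)\triangleq\sup_{G,G'\in\F}\|G(x,u)-G'(x,u)\|
\]
and $\bar\sigma(x)\triangleq\max_{u\in\U}\sigma(x,u)$. Both functions are continuous and $2L$-Lipschitz in $x$. Algorithm~\ref{alg:main} visits uncertain points until none can be reached within time $\tau$. It never has to return to an earlier state.

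\begin{algorithm}[t]
\caption{Safe Control without a Known Certificate}
\label{alg:main}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE Margin $\epsilon$, parameter $N$
\STATE Set $\F=\A$.
\LOOP
\STATE Take the current sample $y$ and any $G\in\F$.
\STATE If no trajectory of $G$ from $y$ meets $\{\bar\sigma\ge\eta\}$ within time $\tau$, exit the loop.
\STATE Choose such a trajectory, stopped at its first point $x^\star$ in this set. Choose $v\in\U$ with $\sigma(x^\star,v)\ge\eta$.
\STATE Apply its input, which ends at some time $t_0$. Then hold $v$ for $N$ samples, and interpolate them by a polynomial $p$ of degree less than $N$.
\STATE Remove all $G'$ with $\|G'(p(t_0),v)-\dot p(t_0)\|>\eta^2$ from $\F$.
\ENDLOOP
\STATE Choose any $\hat F\in\F$ that has an $\epsilon$-certificate $\hat h$ with $\hat h(y)\ge\epsilon/2$.\label{line:select}
\STATE At this and every later sample $y$, apply an input from $\Pi(y)$.
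\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:explore}
Let Assumptions~\ref{as:sensor}--\ref{as:model} and \eqref{eq:resources} hold. The loop ends after at most $CN^{n+1}$ rounds and within time $C\epsilon/N$. Throughout the loop, $F\in\F$ and $\|x-x_0\|\le\epsilon/8$. If $x_1$ is the state on exit, then every remaining $\hat F\in\F$ and every $T\ge0$ satisfy
\begin{equation}
\sup_{\Rch_T(x_1)\times\U}\|F-\hat F\|\le2M\exp\left(-\frac{cNe^{-\kappa T}}{\log(N/\epsilon)}\right).\label{eq:error}
\end{equation}
\end{lemma}
\begin{proof}
Let $Q=\lceil C_1N^{n+1}\rceil$. The constant $C_1$ is fixed below using only Lemma~\ref{lem:entropy}, and $C_0$ is then taken large. A round lasts at most $2\tau$, so the first $Q$ rounds last at most $C\epsilon/N$. During these rounds the true state stays within $\epsilon/8$ of $x_0$, and all planned and estimated states lie in $\Sa$. Lemma~\ref{lem:interp} gives
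\[
\|F(p(t_0),v)-\dot p(t_0)\|\le(L+1)\eta^3\le\eta^2,
\]
so $F$ is not removed from $\F$.

\emph{Each round is informative.} Before the planned trajectory $\bar x$ reaches $x^\star$, we have $\|F-G\|\le\bar\sigma<\eta$ along it. By \eqref{eq:gronwall},
\begin{equation}
\|x-\bar x\|\le e^{L\tau}(\eta^6+\tau\eta)\le\eta/(8L).\label{eq:track}
\end{equation}
Hence $\|p(t_0)-x^\star\|\le\eta/(4L)$, and $\sigma(p(t_0),v)\ge\eta/2$ before the update.

\emph{There are few rounds.} Suppose that $Q$ rounds are completed, and let $\mathbf z_j=(p(t_0),v)$ be the data point of round $j$. By taking half the difference of two models that were present before update $j$, we obtain $\phi_j\in\A$ with
\[
\|\phi_j(\mathbf z_j)\|\ge\eta/5,\qquad\|\phi_j(\mathbf z_i)\|\le\eta^2\quad\text{for }i<j .
\]
For $I\subset\{1,\dots,Q\}$, put $\phi_I=Q^{-1}\sum_{j\in I}\phi_j\in\A$. If $I\ne J$ and $i$ is the smallest index that belongs to exactly one of them, then
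\[
\|\phi_I(\mathbf z_i)-\phi_J(\mathbf z_i)\|\ge\frac{\eta}{5Q}-\eta^2\ge\eta^2 .
\]
Lemma~\ref{lem:entropy} gives $2^Q\le\exp(C(2N)^{n+1})$, which is false for large $C_1$.

\emph{The final models are accurate.} On exit, $\bar\sigma<\eta$ along every trajectory of $G$ from $y$ of duration at most $\tau$. So \eqref{eq:track} holds for every input of that duration, and $\bar\sigma\le2\eta$ on $\Rch_\tau(x_1)$. For each $u\in\U$, apply Lemma~\ref{lem:rehearsal} to $\phi=(F-\hat F)(\cdot,u)/(2M)$. Since $\log(11/\tau)\le C\log(N/\epsilon)$, this yields \eqref{eq:error}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:sensor}--\ref{as:model} and \eqref{eq:resources} hold. For all admissible measurement errors and all choices left open in Algorithm~\ref{alg:main}, the following statements hold.
\begin{enumerate}
\item[(a)] If $N\ge Ce^{2\kappa T}\log^2(1/\epsilon)$, the run is safe on $[0,T]$.
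\item[(b)] There is a finite $N_0(F,x_0,\epsilon)$ such that the run is safe on $[0,\infty)$ whenever $N\ge N_0$.
\item[(c)] Suppose that $\Rch_1(x)$ contains a ball of radius $r>0$ for every $x$ with $\|x-x_0\|\le r$. Then one can take $N_0=C_r\log^2(1/\epsilon)$, where $C_r$ depends only on $r,\Sa,\U,M,\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
The loop is safe by Lemma~\ref{lem:explore}. On exit, $h(y)\ge\epsilon/2$ and $F\in\F$, so the choice in Line~\ref{line:select} is possible. Induction with Lemma~\ref{lem:filter} shows that the run is safe on $[0,T]$ if
\begin{equation}
\|F-\hat F\|\le\epsilon/8\quad\text{on }\Rch_T(x_1)\times\U .\label{eq:goal}
\end{equation}
If \eqref{eq:goal} holds with $T=\infty$, the run is safe for all time.

(a) We have
\[
\frac{N}{\log(N/\epsilon)}\ge\frac12\min\left\{\sqrt N,\ \frac{N}{\log(1/\epsilon)}\right\}.
\]
If the constant in (a) is large, the right-hand side exceeds any prescribed multiple of $e^{\kappa T}\log(1/\epsilon)$. Then \eqref{eq:error} implies \eqref{eq:goal}.

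(b) Suppose that there are unsafe runs with parameters $N_k\to\infty$, exit states $x_{1,k}$ and models $\hat F_k$. Since $\Rch_\infty(x_{1,k})\subset\Rch_\infty(x_0)$, the failure of \eqref{eq:goal} gives
\begin{equation}
\sup_{\Rch_\infty(x_0)\times\U}\|F-\hat F_k\|>\epsilon/8\quad\text{for all }k.\label{eq:bad}
\end{equation}
By Montel's theorem, a subsequence of $\hat F_k$ converges uniformly on $\Sa_{2\rho}\times\U$ to a holomorphic limit $\hat F$. By Lemma~\ref{lem:explore}, $x_{1,k}\to x_0$.

Let $\tau_0=\epsilon/(2M)$. All trajectories of duration $\tau_0$ from $x_{1,k}$ stay in $\Sa$, and \eqref{eq:error} shows that $F-\hat F_k\to0$ along them. Continuous dependence on the initial state gives $\hat F=F$ on $\Rch_{\tau_0}(x_0)\times\U$. Lemma~\ref{lem:rehearsal} with $\eta\to0$ extends this equality to $\Rch_\infty(x_0)\times\U$. Uniform convergence now contradicts \eqref{eq:bad}.

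(c) For large $C_r$ we have $\|x_1-x_0\|\le r$. So \eqref{eq:error} with $T=1$ bounds $F-\hat F$ on a ball of radius $r$ in $\Sa$. Let $\Sa'$ be the closed real $\rho$-neighborhood of $\Sa$. Since $\Sa$ is compact and connected, any two of its points are joined in $\Sa'$ by a polygon of length at most $C$. Apply Lemma~\ref{lem:rehearsal} to the auxiliary system $\dot x=v$, $\|v\|\le1$, on $\Sa'$, starting from the center of the ball, with $\tau=\min\{r,1\}/2$. For some $c_r>0$, this gives
\[
\sup_{\Sa\times\U}\|F-\hat F\|\le2M\exp\big(-c_rN/\log(N/\epsilon)\big).
\]
The computation in (a) now yields \eqref{eq:goal} with $T=\infty$.
\end{proof}

\begin{remark}
The hypothesis of (c) holds for some $r>0$ if the vector fields $F(\cdot,u)$, $u\in\U$, satisfy the Lie algebra rank condition at $x_0$. In that case there is an arbitrarily short piecewise constant input whose endpoint has rank $n$ as a function of the durations of its pieces \cite{krener}. The implicit function theorem then provides a ball that is reachable from all nearby states.
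\end{remark}

\section{Limits of Learning without a Certificate}
\label{sec:lower}

We now show that the growth in Theorem~\ref{thm:upper}(a) is unavoidable, even in $\HB$. We construct two systems, one of which requires the input $1$ from the start and the other the input $-1$. They differ through a signal that is invisible at first and surfaces after the wrong choice has become irreversible.

\subsection{Placing Analytic Signals in the RKHS}

Our signals are holomorphic only in a strip, whereas RKHS functions are entire and have restricted growth. The next lemma bridges this gap. Its point is that $C$ does not depend on $k$.

\begin{lemma}\label{lem:henon}
There is an entire map $\Psi=(\Psi_1,\Psi_2):\Cx^2\to\Cx^2$, real on $\R^2$, with $\Psi(0)=0$, $\det D\Psi\equiv1$ and $\|\Psi(z)\|\le e^{C\|z\|}$, that has the following property. For every integer $k\ge0$ there is an entire function $P_k$ such that
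\[
P_k=\Psi_1^k\ \text{ on }\{\Psi_2=0\},\qquad|P_k(z)|\le2^ke^{C\|z\|}\ \text{ on }\Cx^2 .
\]
\end{lemma}
\begin{proof}
Let $H(z)=(z_1^2+z_2/2,\ z_1/2)$ and $\Lambda=DH(0)$, so that $\|\Lambda z\|=\|z\|/2$. The eigenvalues $\pm1/2$ lie in the unit disc, and neither is a product of two or more eigenvalues. Under these conditions, Poincar\'e's linearization theorem \cite{arnold} gives a unique holomorphic germ $\Psi$ with $\Psi(0)=0$, $D\Psi(0)=I$ and
\[
\Psi\circ\Lambda=H\circ\Psi .
\]
It is real by uniqueness. Since $H^{-1}(w)=(2w_2,\ 2w_1-8w_2^2)$, the formula $\Psi=H^{-j}\circ\Psi\circ\Lambda^j$ extends it to $\Cx^2$. Since $\det DH\equiv\det\Lambda$, the function $\det D\Psi$ is invariant under $\Lambda$, and so it equals $1$.

One application of $H^{-1}$ at most squares the quantity $10(1+\|w\|)$. We can bring $\Lambda^jz$ into a fixed small ball with $2^j\le C(1+\|z\|)$, which gives $\|\Psi(z)\|\le e^{C(1+\|z\|)}$. The stated bound follows because $\|\Psi\|\le1$ near $0$.

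Put $p_j=\Psi_1\circ\Lambda^j$ for $j\ge0$, and $p_{-1}=2\Psi_2$. The functional equation gives
\[
p_j^2=p_{j+1}-p_{j-1}/4,\qquad j\ge0 .
\]
On $\{\Psi_2=0\}$ we have $p_{-1}=0$. There, this rule replaces any monomial in $p_0,p_1,\dots$ that contains a square by at most two such monomials of lower degree, with coefficients of modulus at most $1$. By induction on the degree, $p_0^k$ agrees on $\{\Psi_2=0\}$ with a combination $P_k$ of square-free monomials whose coefficients have absolute sum at most $2^k$. Every square-free monomial is bounded by $\prod_{j\ge0}\exp(C2^{-j}\|z\|)=e^{2C\|z\|}$.
\end{proof}

Fix $r_0\in(0,1)$ such that the local inverse of $\Psi$ at $0$ maps the real disc of radius $2r_0$ into the real unit disc. Define
\[
\zeta(\theta)\triangleq\Psi^{-1}(r_0\cos\theta,0),\quad W\triangleq\log\frac{12}{r_0},\quad\beta\triangleq\frac1{2W}.
\]

\begin{lemma}\label{lem:extend}
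There is a constant $A\ge1$ with the following property. Let $q\ge1$ be an integer. Let $\chi$ be $2\pi q$-periodic, real on $\R$, and holomorphic with $|\chi|\le1$ on $|\operatorname{Im}t|\le W$. Then there is an entire function $X$ on $\Cx^6$, real on $\R^6$, with $|X(z)|\le e^{C\|z\|}$ and
\[
X\big(\sin t,\zeta(t),\sin\tfrac tq,\zeta(\tfrac tq)\big)=e^{-Aq}\chi(t),\qquad t\in\R .
\]
\end{lemma}
\begin{proof}
For $l\in\mathbb Z$, Chebyshev polynomials express $e^{il\theta}$ as a polynomial in $\cos\theta$ plus $\sin\theta$ times another. Both have degree at most $|l|$ and absolute coefficient sum at most $3^{|l|}$. Replace $\cos^k\theta$ by $r_0^{-k}P_k(\zeta(\theta))$. This gives an entire function $Y_l$ on $\Cx^3$ with
\[
Y_l(\sin\theta,\zeta(\theta))=e^{il\theta},\qquad|Y_l(z)|\le D^{|l|}e^{C\|z\|},
\]
where $D=6/r_0$ and $e^W=2D$.

Write $\chi(t)=\sum_j\chi_je^{ijt/q}$. Shifting the contour gives $|\chi_j|\le e^{-W|j|/q}$. If $j=lq+k$ with $0\le k<q$, then $|\chi_j|\le(2D)^{1-|l|}$. The series
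\[
\sum_{l\in\mathbb Z}\sum_{k=0}^{q-1}\chi_{lq+k}\,Y_l(z')\,Y_k(z''),\qquad z=(z',z''),
\]
therefore converges locally uniformly and is bounded by $6qD^qe^{C\|z\|}$. It equals $\chi(t)$ at the required points. Choose $A$ such that $6qD^q\le e^{Aq}$ for all $q$, and multiply the series by $e^{-Aq}$. Replacing the result $X(z)$ by $(X(z)+\overline{X(\bar z)})/2$ makes it real on $\R^6$.
\end{proof}

\subsection{A Signal that Surfaces Late}

An unstable mode can recover the factor $e^{-Aq}$ in time $O(q)$. In the rest of this section, $\tau$ is a free parameter.

\begin{lemma}\label{lem:signal}
Let the integer $q$ exceed a sufficiently large absolute constant. Let $k\ge2$ be even, let $0=t_0<\dots<t_k=\tau\le1/100$, and put
\[
\mu\triangleq\exp(-3ke^{-\beta q}),\qquad\bar t\triangleq2(A+1)q .
\]
There is a function $\chi$ as in Lemma~\ref{lem:extend} for which the solution of
\begin{equation}
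\dot a=\sin a+e^{-Aq}\chi(t)\label{eq:amp}
\end{equation}
with $a(0)=0$ satisfies $a(t_j)=0$ for all $j$, $|a|\le\tau^k$ on $[0,\tau]$, and $1-\cos a(\bar t)\ge\mu^2/3$.
\end{lemma}
\begin{proof}
For points $t_j'\in[t_{j-1},t_j]$, set
\[
\chi(t)=\prod_{j=1}^k\tanh\Big(\beta q\sin\frac{t-t_j'}{q}\Big).
\]
If $|\operatorname{Im}t|\le W\le q$, each argument of $\tanh$ has imaginary part of modulus at most $\beta W\sinh1<\pi/4$. So $\chi$ is holomorphic and $|\chi|\le1$ there. On the real line, $\chi$ has period $\pi q$, and
\begin{gather*}
|\chi|\le\tau^k\ \text{ on }[0,\tau],\qquad\chi\ge0\ \text{ on }[\tau,\pi q],\\
\chi\ge\tanh^k(\beta q/2)\ge\mu\ \text{ on }[q,2q].
\end{gather*}
For large $q$ we have $\mu\ge e^{-k}\ge4\tau^k$, so $\chi\ge-\mu/4$ on $\R$. Gr\"onwall's inequality gives $|a|\le\tau^k$ on $[0,\tau]$.

We next choose the points $t_j'$. Let $\Gamma_j(t_1',\dots,t_k')$ be the value at $t_j$ of the solution of \eqref{eq:amp} that vanishes at $t_{j-1}$. On $[t_{j-1},t_j]$, the factors of $\chi$ with index below $j$ are nonnegative, and those with index above $j$ are nonpositive. The $j$th factor is nonnegative if $t_j'=t_{j-1}$ and nonpositive if $t_j'=t_j$. By comparison with the zero function, $(-1)^{k-j}\Gamma_j$ is nonnegative on the first of these faces of the box $\prod_j[t_{j-1},t_j]$ and nonpositive on the opposite face. By the Poincar\'e--Miranda theorem \cite{kulpa}, continuous functions with these signs have a common zero. For that choice, $a(t_j)=0$ for all $j$.

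Finally, let $\delta=e^{-Aq}\mu$. Consider the continuous function that equals $0$ on $[\tau,q]$, $\delta(t-q)/q$ on $[q,2q]$, and $\delta e^{(t-2q)/2}$ on $[2q,\bar t]$. It is a subsolution of \eqref{eq:amp}. On the last interval, this follows from $\sin a-\delta/4\ge a/2$ for $a\in[\delta,1]$. The constant $4$ is a supersolution, since $\sin4<-1/2$. Thus $\mu\le a(\bar t)\le4$, which gives the last claim.
\end{proof}

\subsection{Necessary Frequency and Precision}

\begin{theorem}\label{thm:lower}
Let $\Sa=[-2,2]^{15}\times[-2,0]$, $\U=[-1,1]$ and $B>0$. There are constants $c_0,\epsilon_0,T_0>0$, depending only on $B$, with the following property. Suppose that $\epsilon\le\epsilon_0$, $T\ge T_0$, and
\[
\nu\le e^{c_0T}/\epsilon\qquad\text{or}\qquad b\le e^{c_0T}\log^2(1/\epsilon).
\]
Then there are two systems $F^+,F^-\in\HB$ with a common initial state, both satisfying Assumption~\ref{as:cert}, such that no controller keeps both safe on $[0,T]$ for all admissible measurement errors. A randomized controller fails on one of them with probability at least $1/2$. This remains true if the controller knows the pair and each sample also reports $\dot x$ to within $2^{-b}$.
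\end{theorem}
\begin{proof}
Take $q,k,t_j,\tau,\mu$ and $\chi$ as in Lemma~\ref{lem:signal}, and the corresponding $X$ from Lemma~\ref{lem:extend}. Let $\gamma>0$ be small, with
\begin{equation}
\mu^2\tau>108\gamma .\label{eq:param}
\end{equation}
These parameters are fixed in Steps 3 and 4. No constant below depends on them.

\emph{Step 1: a system of six angles.} For a sign $s\in\{+,-\}$, consider
\begin{equation}
\begin{aligned}
\dot\theta_1&=1,\qquad\dot\theta_2=1/q,\\
\dot a&=\sin a+X\big(\sin\theta_1,\zeta(\theta_1),\sin\theta_2,\zeta(\theta_2)\big),\\
\dot d_+&=\sin2d_++(1-u)/4,\\
\dot d_-&=\sin2d_-+(1+u)/4,\\
\dot\varphi&=\dot R_s-\sin(\varphi-R_s).
\end{aligned}\label{eq:angles}
\end{equation}
Here
\[
R_s\triangleq-\gamma+\tfrac14(1-\cos a)\sin d_s,
\]
and $\dot R_s$ is expanded by the chain rule using the equations for $a$ and $d_s$. The initial state is $\theta_1=\theta_2=a=0$ and $d_+=d_-=\varphi=-\gamma$. Then $a$ solves \eqref{eq:amp}, and $\varphi=R_s$ at all times. For a given input, only $\varphi$ depends on $s$. The constraint will be $\sin\varphi\le0$.

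By \eqref{eq:param}, $\gamma\le\tau/20$. Hence $|d_\pm|\le2\tau$ on $[0,\tau]$, and every input gives
\[
d_+(\tau)+d_-(\tau)\ge-2\gamma+\tau/2-8\tau^2\ge\tau/4 .
\]
So $d_s(\tau)\ge\tau/8$ for at least one sign $s$. We call such a sign \emph{lost}. The interval $[\tau/8,2]$ is forward invariant for $d_s$ under every input, and $\sin d_s\ge\tau/9$ on it. If $s$ is lost, system $s$ therefore satisfies
\[
\tfrac12\ge\varphi(\bar t)\ge-\gamma+\mu^2\tau/108>0 .
\]
It violates the constraint whatever the controller does after $\tau$.

\emph{Step 2: realization in $\HB$.} Represent each angle by a vector $\xi\in\R^2$ holding its cosine and sine. Add two vectors $\zeta^1,\zeta^2\in\R^2$ for $\zeta(\theta_1)$ and $\zeta(\theta_2)$. This embeds the six angles as a fixed torus $\mathcal T\subset\R^{16}$. We place $\sin\varphi$ last, so that a point of $\mathcal T$ lies in $\Sa$ exactly when $\sin\varphi\le0$.

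In \eqref{eq:angles}, write $\sin2d=2\sin d\cos d$ and $\sin(\varphi-R_s)=\sin\varphi\cos R_s-\cos\varphi\sin R_s$, and substitute the new coordinates. Each right-hand side becomes an entire function $\omega(x,u)$ that is affine in $u$. Let $J$ be the rotation by $\pi/2$. Let $\xi^i_1$ be the coordinate holding $\cos\theta_i$, and put $v^i=\Psi(\zeta^i)-(r_0\xi^i_1,0)$. Define a vector field $E^s$ on $\R^{16}$ by
\begin{align*}
\dot\xi&=\omega J\xi+(1-\xi_1^2-\xi_2^2)\xi&&\text{for each angle},\\
\dot\zeta^i&=D\Psi(\zeta^i)^{-1}\big((r_0\dot\xi^i_1,0)-v^i\big)&&\text{for }i=1,2 .
\end{align*}
Then $\dot v^i=-v^i$, the torus $\mathcal T$ is invariant, and $E^s$ restricts to \eqref{eq:angles} on it.

Since $\det D\Psi\equiv1$, Cauchy's estimate shows that the entries of $(D\Psi)^{-1}$ are entire and bounded by $Ce^{C\|z\|}$. Also $|R_s(z)|\le1+\|z\|/4+\|z\|^2/8$. So all entries of the drift and input vector of $E^s$ are entire and bounded by
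\begin{equation}
C\exp\big(C\|z\|+\|z\|^2/8\big).\label{eq:growth}
\end{equation}
By Lemma~\ref{lem:rkhs}, there is a constant $c_B>0$ such that
\[
F^s\triangleq c_B\,e^{-\|x\|^2/2}E^s\in\HB .
\]

The scalar factor only reparametrizes time. We call the time $t$ of \eqref{eq:angles} \emph{internal time}. Along the run,
\[
\|x\|^2=6+\|\zeta(t)\|^2+\|\zeta(t/q)\|^2\le8 .
\]
Physical time is thus an increasing function of $t$ that is at most $Ct$. This function does not depend on $s$, on the input, or on $\chi$.

\emph{Step 3: certificates.} Near $\mathcal T$, use as coordinates the six angles and the vector $v\in\R^{10}$ formed by $v^1$, $v^2$ and the six numbers $\|\xi\|-1$. Under $E^s$ we have $\frac{d}{dt}\|v\|\le-\|v\|$. By \eqref{eq:growth} and Cauchy's estimate, the angles obey \eqref{eq:angles} up to errors of size $C\|v\|$. For a constant $K\ge2$, consider the four functions
\[
\frac\gamma K-\|v\|,\quad-\frac\gamma2-d_s,\quad d_s+2,\quad\frac\gamma2-|\varphi-R_s|,
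\]
where $d_s,\varphi\in(-\pi,\pi)$. Let $h_0$ be their minimum where all four are nonnegative, and $0$ elsewhere. Then $h_0$ has a Lipschitz constant $L_0\le C$, and $h_0(x_0)=\gamma/K$. Where $h_0>0$, we have $\sin d_s\le0$ and hence $-1\le\varphi\le-\gamma/2$. So $\{h_0>0\}\subset\Sa$.

Apply the input $u_s$, where $u_\pm=\pm1$, at a point with $0<h_0<\gamma/(2K)$. If the first, second, third or fourth function attains the minimum, its derivative along $E^s$ is at least, respectively,
\[
\frac{\gamma}{2K},\quad\sin\gamma-\frac{C\gamma}K,\quad\frac12-\frac{C\gamma}K,\quad\sin\frac\gamma4-\frac{C\gamma}K .
\]
Fix $K$ so large that all four are at least $\gamma/(2K)$. Then $\nabla h_0^\top F^s(\cdot,u_s)\ge c\gamma$ almost everywhere on $\{0<h_0<\gamma/(2K)\}$.

Let $h_1$ be a mollification of $h_0$. If its scale is small enough, then $|h_1-h_0|\le\gamma/(16K)$ everywhere. By continuity of $F^s$, also $\nabla h_1^\top F^s(\cdot,u_s)\ge c\gamma/2$ on the compact set $\{\gamma/(16K)\le h_0\le\gamma/(4K)\}$. Therefore
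\[
h\triangleq\big(h_1-\gamma/(8K)\big)/L_0
\]
is a $c_1\gamma$-certificate for $F^s$ with $h(x_0)\ge c_1\gamma$, for a constant $c_1>0$. We set $\gamma=\epsilon/c_1$.

\emph{Step 4: the samples do not reveal $s$.} Take $q=\lfloor c_2T\rfloor$, with $c_2$ so small that internal time $\bar t$ occurs before physical time $T$. Set $c_0=\beta c_2/2$, and take $T_0$ large and $\epsilon_0$ small.

Suppose first that $\nu\le e^{c_0T}/\epsilon$. Choose
\[
k=2\lfloor e^{\beta q}/2\rfloor,\qquad\tau=109e^6\gamma .
\]
Then $\mu\ge e^{-3}$, so \eqref{eq:param} holds. At most $C\nu\tau\le Ce^{c_0T}<k$ sampling instants have internal time in $(0,\tau)$. These internal times do not depend on $\chi$, so we can include them all among the $t_j$. At every sample up to internal time $\tau$ we then have $a=0$, and hence $\varphi=-\gamma$ and $\dot\varphi=0$. Under the same input, the two systems produce exactly the same samples of $x$ and $\dot x$.

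Suppose instead that $b\le e^{c_0T}\log^2(1/\epsilon)$. Choose
\begin{equation}
k=2\big\lfloor e^{\beta q}\log(1/\gamma)/48\big\rfloor,\qquad\tau=\sqrt\gamma,\label{eq:coarse}
\end{equation}
and any points $t_j$. Then $\mu^2\tau\ge\gamma^{3/4}$, so \eqref{eq:param} holds. Since $|\varphi+\gamma|+|\dot\varphi|\le C|a|$, the values of $x$ and $\dot x$ in the two systems under the same input differ on $[0,\tau]$ by at most
\[
C\tau^k\le C\exp\big(-ce^{2c_0T}\log^2(1/\epsilon)\big)\le2^{-b}.
\]
The sensor may therefore report the values of $F^+$ in both systems up to internal time $\tau$.

In either case, the input on $[0,\tau]$ has the same law under $F^+$ and $F^-$. By Step 1, some sign $s$ is lost with probability at least $1/2$. On that event, the run of $F^s$ leaves $\Sa$ before time $T$.
\end{proof}

The two theorems determine how much safe time a sensor can provide.

\begin{corollary}\label{cor:horizon}
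In the setting of Theorem~\ref{thm:lower}, fix $\epsilon\le\epsilon_0$. Let $T^*$ be the supremum of the horizons on which one controller is safe with probability at least $3/4$ for all $F\in\HB$ and $x_0$ that satisfy Assumption~\ref{as:cert}. Under Assumption~\ref{as:sensor},
\[
T^*=\Theta(\log\min\{\nu,b\})\quad\text{as }\min\{\nu,b\}\to\infty .
\]
If instead the samples have independent $\mathcal N(0,\sigma_{\rm ns}^2I)$ errors with fixed $\sigma_{\rm ns}>0$, then
\[
T^*=\Theta(\log\log\nu)\quad\text{as }\nu\to\infty .
\]
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:lower} and from Theorem~\ref{thm:upper}(a) with $N=\lfloor\min\{(\epsilon\nu)^{1/(n+3)},b/6\}\rfloor$.

For Gaussian errors, average blocks of $\lceil\sqrt\nu\rceil$ consecutive samples. As an estimate of the state at the end of the block, each average has bias $O(\nu^{-1/2})$ and Gaussian noise of standard deviation $O(\nu^{-1/4})$. By a union bound, all errors up to time $\log\nu$ are at most $\nu^{-1/8}$ with probability tending to one. The averages thus form a sensor with frequency of order $\sqrt\nu$ and with $b=\frac18\log_2\nu$. After the first block, Assumption~\ref{as:cert} still holds with $\epsilon/2$. Theorem~\ref{thm:upper}(a) gives $T^*=\Omega(\log\log\nu)$.

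Conversely, let $T=c_0^{-1}\log\log\nu$ and use the pair given by \eqref{eq:coarse}. By the chain rule, the relative entropy between the two laws of the history up to internal time $\tau$ is at most $C(\nu+1)\tau^{2k}/\sigma_{\rm ns}^2$. This tends to zero, since $\tau^k\le\exp(-c\log^2\nu)$. By Pinsker's inequality, for large $\nu$ some sign $s$ is lost under $F^s$ with probability at least $1/3$. Hence $T^*\le T$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with a Known Certificate}

With a known CBF, the sampling frequency in \cite{capone23,capone25} is uniform over an RKHS ball and does not depend on the horizon. Those works use the exact state for feedback between data points, whereas we count every use of the sensor as a sample. The obstruction in Theorem~\ref{thm:lower} is nevertheless a lack of information, not of feedback: each of the two systems is kept safe forever by a constant input. A certificate tells the controller now about dynamics that it would otherwise see only after it has had to commit.

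\subsection{Role of Analyticity}

Theorem~\ref{thm:upper}(b) is false for dynamics that are merely smooth. To see this, replace $X$ in \eqref{eq:angles} by a nonzero smooth periodic function of $\theta_1$ that takes values in $[0,1/2]$ and vanishes on $[0,1]$. Then $a=0$ on $[0,1]$, and $a\in[1,4]$ at some fixed later time. Steps 1 and 3 apply with $\tau=1/100$ and $\mu=1$. They give one fixed pair of smooth systems with certificates whose trajectories coincide until a sign is lost. No sensor can separate them in time.

\subsection{Practicability and Remaining Gaps}

Our results concern the information that safety requires. Algorithm~\ref{alg:main} searches over models, trajectories and certificates, and we claim no bound on its computational cost. We also allow arbitrarily fast input switching and assume that there is no process noise. The upper and lower bounds differ in the constant that multiplies $T$ in the exponent, and the frequency bounds also differ by a power of $\log(1/\epsilon)$. We have not minimized the dimension in Theorem~\ref{thm:lower}, and we do not claim that Theorem~\ref{thm:upper}(c) is optimal for accessible systems.

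\section{Conclusion}
\label{sec:conclusion}

For analytic dynamics, the existence of a robust barrier function is enough for safe learning from scratch. A short experiment yields a model and a certificate that keep the system safe forever, provided that the sensor is good enough for that system. An accessibility bound makes this requirement uniform. Without such a bound, each further unit of guaranteed safe time multiplies the required sampling frequency and the required number of bits by a constant factor. Finding classes for which the procedure is also computationally efficient remains open.

\begin{thebibliography}{99}

\bibitem{ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, 2017.

\bibitem{koller} T.~Koller, F.~Berkenkamp, M.~Turchetta, and A.~Krause, ``Learning-based model predictive control for safe exploration,'' in \emph{IEEE Conf. Decision and Control}, 2018.

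\bibitem{prajapat} M.~Prajapat, J.~K\"ohler, M.~N. Zeilinger, and A.~Krause, ``Safe and near-optimal control with online dynamics learning,'' arXiv:2509.16650, 2025.

\bibitem{capone23} A.~Capone, R.~K. Cosner, A.~D. Ames, and S.~Hirche, ``Safe online dynamics learning with initially unknown models and infeasible safety certificates,'' arXiv:2311.02133, 2023.

\bibitem{capone25} A.~Capone, R.~K. Cosner, A.~D. Ames, and S.~Hirche, ``Learning safe control via on-the-fly bandit exploration,'' in \emph{Int. Conf. Machine Learning}, 2025, arXiv:2506.10279.

\bibitem{mesbah} A.~Mesbah and C.~K. Verginis, ``Differential-inclusion-robust control barrier functions for safe control with on-the-fly learning,'' arXiv:2612.28358, 2026.

\bibitem{ornik} M.~Ornik, S.~Carr, A.~Israel, and U.~Topcu, ``Control-oriented learning on the fly,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, 2020.

\bibitem{djeumou} F.~Djeumou, A.~P. Vinod, E.~Goubault, S.~Putot, and U.~Topcu, ``On-the-fly control of unknown systems: From side information to performance guarantees through reachability,'' arXiv:2011.05524, 2020.

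\bibitem{lanza} L.~Lanza, J.~K\"ohler, D.~Dennst\"adt, T.~Berger, and K.~Worthmann, ``A model-free approach to control barrier functions for higher-order systems,'' arXiv:2606.04790, 2026.

\bibitem{choi} J.~J. Choi, C.~A. Strong, K.~Sreenath, N.~Cho, and C.~J. Tomlin, ``Data-driven Hamiltonian for direct construction of safe set from trajectory data,'' in \emph{IEEE Conf. Decision and Control}, 2025.

\bibitem{oh} S.~Oh, J.~Kim, J.~J. Choi, and N.~Cho, ``Gaussian process data-driven Hamiltonian for probabilistic safe set construction,'' arXiv:2611.31764, 2026.

\bibitem{sussmann} H.~J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Systems Theory}, vol.~12, 1979.

\bibitem{sontagwang} E.~D. Sontag and Y.~Wang, ``Uniformly universal inputs,'' in \emph{Analysis and Design of Nonlinear Control Systems}. Springer, 2008.

\bibitem{trefethen} L.~N. Trefethen, ``Quantifying the ill-conditioning of analytic continuation,'' \emph{BIT Numer. Math.}, vol.~60, 2020.

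\bibitem{mania} H.~Mania, M.~I. Jordan, and B.~Recht, ``Active learning for nonlinear system identification with guarantees,'' arXiv:2006.10277, 2020.

\bibitem{russo} D.~Russo and B.~Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' in \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{rosay} J.-P. Rosay and W.~Rudin, ``Holomorphic maps from $\Cx^n$ to $\Cx^n$,'' \emph{Trans. Amer. Math. Soc.}, vol.~310, 1988.

\bibitem{steinwart} I.~Steinwart, D.~Hush, and C.~Scovel, ``An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, 2006.

\bibitem{kolmogorov} A.~N. Kolmogorov and V.~M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol.~14, no.~2, 1959.

\bibitem{krener} A.~J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM J. Control}, vol.~12, 1974.

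\bibitem{arnold} V.~I. Arnold, \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd~ed. Springer, 1988, ch.~5.

\bibitem{kulpa} W.~Kulpa, ``The Poincar\'e--Miranda theorem,'' \emph{Amer. Math. Monthly}, vol.~104, no.~6, 1997.

\end{thebibliography}

\end{document}
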